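# Linear versus full algebraic: complexity dichotomies for constraint satisfaction over the complex numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constraint satisfaction problems whose constraint language is finite and first-order definable, without parameters, in the field of complex numbers. If the language contains addition, or merely the relation $a-b+c=d$, then the problem is NP-hard or is solvable in polynomial time with an oracle for polynomial identity testing, and hence in BPP. One of the tractable problems is equivalent to identity testing. The dichotomy also holds without addition for languages invariant under all maps $x\mapsto ax+b$ with $a\neq0$.

The main tool is a primitive positive form of a theorem of Marker and Pillay. Take any constructible relation whose Zariski closure is not a finite union of affine subspaces. Together with $a-b+c=d$ and $\neq$, it gives a primitive positive definition of multiplication, up to the choice of origin and unit. For languages of locally closed relations that contain addition and $\neq$, this yields an explicit trichotomy: the problem is in P, NP-complete, or equivalent to Hilbert's Nullstellensatz.

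## 1. Introduction

A constraint satisfaction problem (CSP) asks whether finitely many variables can be given values that satisfy a list of constraints from a fixed language. Over a finite domain, each such problem is in P or NP-complete [9, 22].

Bodirsky, Jonsson and von Oertzen [5] proved such a dichotomy for the first-order expansions of $(\mathbb Q;+)$ and of its affine variant. They derived it from an alternative for primitive positive (pp) definability: a non-trivial language either is Horn or pp-defines every first-order definable relation. Their classification was extended to semilinear languages with addition by Jonsson and Thapper [14], and to languages with addition definable in $(\mathbb Z;+,1)$ by Bodirsky, Martin, Mamino and Mottet [8]. See [7] for a survey.

All of these languages are piecewise linear. For non-linear constraints over the reals there are sufficient conditions for hardness. A failure of essential convexity gives NP-hardness in the presence of linear programming constraints [6]. Miltzow and Schmiermann [20] show by approximation that a well-behaved curved equation, with addition and some unary constraints, gives a promise problem that is complete for the existential theory of the reals.

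The closing section of [5] points to strong minimality as a setting for the algebraic approach beyond $\omega$-categoricity. The basic non-linear strongly minimal structure is the complex field. We study finite languages definable in this field without parameters, and obtain three classifications.

The first covers **all such languages that contain $a-b+c=d$** (Theorem 5.4). There are two sources of tractability: a binary injective polymorphism, and a map that sends the rational affine hull of each relation back into the relation. In their absence the CSP is NP-hard. Here tractability means polynomial time with an oracle for identity testing. One of the tractable CSPs is equivalent to identity testing (Proposition 3.3), so the oracle can be removed in general exactly if identity testing is in P. It is not needed for Boolean combinations of linear equations, and the complexity dichotomies of [5] are special cases.

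The second concerns **languages that also contain $\neq$** (Theorem 4.7). Once the closure of some pp-definable relation has a non-linear component, multiplication is pp-definable up to origin and unit. The CSP is then equivalent to solving arbitrary polynomial systems. For locally closed relations, one can read off from their closures whether the CSP is in P, NP-complete, or equivalent to Hilbert's Nullstellensatz (Corollary 4.8).

The third covers **all such languages invariant under the maps $x\mapsto ax+b$, $a\ne0$**, with no assumption that any particular relation is present (Theorem 6.2).

The definability theorem strengthens the theorem of Marker and Pillay [18] that a non-linear reduct of the complex field containing addition defines multiplication by a first-order formula with parameters. Related results are in [19, 10, 11]. The customary route to such results, described in [10], recognises tangent curves by their having too few intersection points. A pp-formula cannot bound a number of points from above. We instead add up the solutions of a generic finite system, and use Puiseux series at infinity to show that the sum has a pole. A second summation produces multiplication.

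Section 2 fixes notation, and Section 3 gives the algorithms. Section 4 proves the definability theorem. Section 5 removes the assumption that $\neq$ is present, and Section 6 treats invariant languages without addition. Section 7 discusses the limits of the results.

## 2. Preliminaries

A *language* is a structure $\Gamma$ with domain $\mathbb C$ and finitely many *constructible* relations, that is, Boolean combinations of zero sets of polynomials. It is *over $\mathbb Q$* if rational coefficients suffice. A *pp-formula* is an existentially quantified conjunction of atomic formulas, and CSP$(\Gamma)$ is the problem of deciding pp-sentences in $\Gamma$. Adding a pp-definable relation does not change the complexity, so "$\Gamma$ contains $R$" may always be read as "$R$ is pp-definable in $\Gamma$". A *binary polymorphism* is a homomorphism $\Gamma^2\to\Gamma$. We put

$$F=\{(a,b,c,d): a-b+c=d\},\qquad M=\{(o,x,y,z,w):(x-o)(y-o)=(z-o)(w-o)\}.$$

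The problem EquSLP asks whether the integer computed from $1$ by a given straight-line program with $+,-,\times$ is zero. It is in coRP [21] and is polynomial-time equivalent to identity testing for arithmetic circuits [1]. Thus $\mathrm P^{\mathrm{EquSLP}}\subseteq\mathrm{BPP}$. *Hilbert's Nullstellensatz* (HN) asks whether given integer polynomials have a common complex zero. It is NP-hard, lies in the counting hierarchy [2], and lies in AM under the generalised Riemann hypothesis [16].

Topological terms refer to the Zariski topology. The *components* of a constructible set $X$ are the irreducible components of its closure $\overline X$. A *flat* is a non-empty complex affine subspace. For $X\subseteq\mathbb C^m\times\mathbb C^n$, the fibre over $a\in\mathbb C^m$ is $X_a$. We let $k$ be a countable algebraically closed field over which $\Gamma$ is defined. A tuple is *generic* if its entries are algebraically independent over $k$.

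We use dimension theory and the following standard facts [17].

- **(F1)** Definable sets are constructible, so definable subsets of $\mathbb C$ are finite or cofinite. A constructible set contains a dense open subset of each component. If it is defined over $k$, it is dense in $\mathbb C^n$ if and only if it contains some, equivalently every, generic tuple.
- **(F2)** The finite fibres of a constructible set have bounded size.
- **(F3)** A definable function is given by rational functions on finitely many constructible pieces, all over the field generated by the parameters.
- **(F4)** (Saturation.) A finitely satisfiable set of formulas with countably many parameters and at most continuum many variables is satisfiable in $\mathbb C$.

A linear map is *barycentric* if its matrix is rational and all row sums are $1$. Its graph is pp-definable from $F$: use one of the arguments as an origin and apply [5, Lemma 4.3]. Given finitely many flats of dimension at most $d$, some barycentric map to $\mathbb C^d$ is injective on each. Indeed, a dense open set of matrices has this property, so we can pick a rational one with non-zero row sums and rescale its rows. In particular, the points of a finite set are separated by one barycentric form.

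We write $\forall^*s\,\phi(x,s)$ for "the set of tuples $s$ satisfying $\phi(x,s)$ is dense".

**Lemma 2.1.** *Let $\Gamma$ contain $\neq$. Then pp-definable relations are closed under $\forall^*$. If a relation defined over $k$ is pp-definable with a generic tuple of parameters, then it is pp-definable without parameters.*

*Proof.* For a single variable $s$, facts (F1) and (F2) give $N$ such that $\forall^*s\,\phi$ says that there are $N$ distinct witnesses. This is a pp-condition. For a tuple, apply the quantifier one variable at a time.

Suppose $\phi(x,t)$ defines $R$, where $t$ is generic and $R$ is defined over $k$. By (F1), $\phi(x,s)$ defines $R$ for all $s$ in a dense open set. Hence $\forall^*s\,\phi(x,s)$ defines $R$. ∎

When looking for such a definition we may therefore *adjoin generic constants*: add a singleton $\{t\}$ with $t\notin k$ to $\Gamma$, and replace $k$ by the algebraic closure of $k(t)$.

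A function $r\in k(z_1,\dots,z_m)$ is *expressible* if some pp-definable $S$ has $S_a=\{r(a)\}$ for generic $a$. This then holds on a dense open set. Expressibility is preserved by substituting algebraically independent expressible functions for the variables. If $\Gamma$ contains $+$, it is also preserved by rational linear combinations.

As in [5], we call $\neq$ *1-independent* if, for every pp-formula $\phi$, satisfiability of $\phi\wedge x\ne y$ and of $\phi\wedge u\neq v$ implies that of $\phi\wedge x\neq y\wedge u\ne v$. The first part of the next lemma is well known for $\omega$-categorical structures [3].

**Lemma 2.2.** *Let $\Gamma$ contain $\neq$.*

1. *If $\neq$ is 1-independent, then $\Gamma$ has a binary injective polymorphism.*
2. *If $\Gamma$ has a binary injective polymorphism, $X$ is pp-definable, and $X_a$ is finite for generic $a$, then $|X_a|\le1$.*

*Proof.* (1) Since $\neq$ is in $\Gamma$, independence extends by induction to any finite number of disequalities. Any two elements of a finite substructure of $\Gamma^2$ are separated by a projection, so the substructure has an injective homomorphism to $\Gamma$. Now apply (F4).

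(2) Let $g$ be the polymorphism and $r=|X_a|$. Let $T$ be infinite and algebraically independent over $k$. For each tuple $b$ of distinct elements of $T$, the map $g$ sends $X_b\times X_b$ injectively into $X_{g(b,b)}$. The tuples $g(b,b)$ form a dense set, and the fibres over a dense open set have $r$ elements. Hence $r^2\le r$. ∎

## 3. Tractability

Call $\Gamma$ *generically linear* if the closure of every non-empty pp-definable relation is a flat. If such a language contains $F$, these flats are pp-definable. Indeed, let $X$ be constructible and dense in a flat $L$. For $p\in L$ and $b\in X$, the sets $X$ and $p+b-X$ meet, so $L=X-X+X$.

**Proposition 3.1.** *Let $\Gamma$ be a language over $\mathbb Q$ in which the closure of every non-empty pp-definable relation is a pp-definable flat. Then CSP$(\Gamma)\in\mathrm P^{\mathrm{EquSLP}}$. If the relations are also Boolean combinations of rational linear equations, then CSP$(\Gamma)\in\mathrm P$.*

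*Proof.* View each constraint of an instance with $n$ variables as a subset of $\mathbb C^n$. We use a geometric version of the Horn algorithm of [5].

```
L := C^n
while some constraint R has closure(L ∩ R) ≠ L:
    if L ∩ R is empty: reject
    L := closure(L ∩ R)
accept
```

Throughout, $L$ is a pp-definable flat containing all solutions, and each update lowers its dimension. On acceptance, every constraint contains a dense open subset of $L$, so there is a solution.

We represent $L$ by linear equations. For a constraint of arity $s$, Gaussian elimination computes the image $L'\subseteq\mathbb C^s$ of $L$ on its scope. The map $L\to L'$ is an affine surjection, so the new flat is the preimage of $\overline{L'\cap R}$. Consider the function that takes $s$ equations for $L'$ to the reduced echelon equations of the affine hull of $L'\cap R$. It is definable without parameters and depends only on the relation $R$. By (F3), it can be evaluated with a constant number of arithmetic operations and zero tests.

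Thus the algorithm performs polynomially many operations and zero tests on rational numbers. We store numerators and denominators in one straight-line program and answer the tests with the oracle.

In the last case, each relation is a finite union of open subsets of fixed rational flats. An update intersects $L$ with one of these flats. So $L$ always has equations with bounded coefficients, and ordinary Gaussian elimination suffices. ∎

Let $\operatorname{aff}(R)$ be the set of affine combinations of points of $R$ with *rational* coefficients. An *affine rounding* for $\Gamma$ is a map $h\colon\mathbb C\to\mathbb C$ that sends $\operatorname{aff}(R)$ into $R$, coordinatewise, for every relation $R$ of $\Gamma$. Constant endomorphisms are examples. For $(\mathbb C;+,\{1\pm\sqrt2\})$, any $\mathbb Q$-linear map with $1\mapsto1+\sqrt2$ and $\sqrt2\mapsto0$ is one.

**Proposition 3.2.** *If a language $\Gamma$ over $\mathbb Q$ has an affine rounding, then CSP$(\Gamma)\in\mathrm P$.*

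*Proof.* Replacing each relation $R$ by $\operatorname{aff}(R)$ does not change the CSP. Let $R_1,\dots,R_m$ be the intersections of $R$ with its components. The closures of the iterated sums of $R_i-R_i$ form an increasing chain of irreducible sets. The chain stabilises at a closed subgroup $D_i$, which is a complex subspace. Some iterated sum is dense in $D_i$, and adding it to itself gives all of $D_i$. Choosing algebraic points $p_i\in R_i$, we obtain

$$\operatorname{aff}(R)=\operatorname{aff}\{p_1,\dots,p_m\}+D_1+\dots+D_m.$$

All these data are defined over a fixed number field $K$. An instance becomes a linear system over $K$ with some rational and some complex unknowns. A $K$-linear projection $\mathbb C\to K$ shows that the complex unknowns may be taken in $K$. Expanding in a basis of $K$ leaves a linear system over $\mathbb Q$. ∎

**Proposition 3.3.** *There is a generically linear language over $\mathbb Q$, containing $+$ and $\neq$, whose CSP is polynomial-time Turing equivalent to EquSLP.*

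*Proof.* Take $+$, $\neq$, $\{1\}$ and, for $\circ\in\{-,\times\}$, the relation $R_\circ$ defined by

$$(x'=x^2\wedge y'=y^2)\ \to\ (z=x\circ y\wedge z'=z^2).$$

Let $L$ be a rational flat. If the premise does not hold identically on $L$, then $L\cap R_\circ$ is dense in $L$. If it does, then $x$ and $y$ are rational constants on $L$, because a parabola contains no line. In that case $L\cap R_\circ$ is empty or a rational flat. For each of the other three relations, the closure of its intersection with $L$ is also empty or a rational flat.

Running the procedure above now shows that the solution set of every instance is empty or dense in a flat. This property passes to projections. So the language is generically linear, and Proposition 3.1 gives the upper bound.

Conversely, write a straight-line program using only $-$ and $\times$. Represent each register by a pair $(x,x')$, starting from $(1,1)$, and impose $R_\circ$ for each instruction. Each pair is forced to hold the register's value and its square. Finally impose $z+z=z$ on the output. ∎

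## 4. The Complex Numbers with Addition and Disequality

In this section $\Gamma$ contains $F$ and $\neq$. Its relations may have arbitrary complex coefficients unless stated otherwise.

### 4.1. Definability of Flats

**Lemma 4.1.** *Let $X\subseteq\mathbb C^n$ be pp-definable of dimension $d\geq0$, and let $Y$ be the union of those $d$-dimensional components that are flats. Then $Y$ is pp-definable. Moreover, every finite set $A$ disjoint from $Y$ lies in a pp-definable open set disjoint from $Y$.*

*Proof.* Let the flats be $L_1,\dots,L_m$. The case $m=0$ is trivial. Choose a barycentric $\pi\colon\mathbb C^n\to\mathbb C^d$ that is injective on every $L_i$, and on the affine hull of $\{a\}\cup(L_i\cap L_j)$ for all $a\in A$ and $i\neq j$. Let $N$ exceed the degrees of some polynomials defining $\overline X$. We claim that $p\in Y$ if and only if there are $p_1,\dots,p_d$ such that

- $\pi(p_i)$ differs from $\pi(p)$ in exactly the $i$-th coordinate, and
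- $p+\sum_i j_i(p_i-p)\in X$ for all $j\in\{1,\dots,N\}^d$.

This is a pp-condition. If it holds, the points $p,p_1,\dots,p_d$ span a $d$-dimensional flat. The polynomials defining $\overline X$ vanish on the grid, hence on this flat, which is therefore a component.

Conversely, let $p\in L_1$, say, and take $p_i\in L_1$ with $\pi(p_i)=\pi(p)+s_ie_i$. The grid point with index $j$ is the point of $L_1$ above $\pi(p)+(j_1s_1,\dots,j_ds_d)$. It belongs to $X$ for all $s$ in a dense open set. This proves the claim.

Let $y_i(x)$ be the point of $L_i$ above $\pi(x)$. For $a\in A$, the points $a,y_1(a),\dots,y_m(a)$ are distinct. Choose a barycentric form $\ell$ that separates them for every $a\in A$. Let $O$ be the set of $x$ for which $\ell(x),\ell(y_1(x)),\dots,\ell(y_m(x))$ are distinct. It is open, contains $A$, and misses $Y$. It is pp-defined by asking for $z_1,\dots,z_m\in Y$ above $\pi(x)$ such that $x,z_1,\dots,z_m$ have distinct $\ell$-values. ∎

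**Lemma 4.2.** *Suppose some pp-definable relation has at least two components, all of them flats. Then $\Gamma$ has no binary injective polymorphism. For some $r\geq3$, it pp-defines an $r$-colourable graph on a power of $\mathbb C$ that contains an $r$-clique. In particular, CSP$(\Gamma)$ is NP-hard.*

*Proof.* Let $X$ be the relation. Suppose first that it has only one component $L$ of maximal dimension. Let $L'$ have maximal dimension among the others. Lemma 4.1 gives a pp-definable open set that misses the top component $L\times L$ of $X\times X$ and meets both $L\times L'$ and $L'\times L$. Its intersection with $X\times X$ has these two flats among its components of maximal dimension.

In either case, Lemma 4.1 gives a pp-definable union of at least two flats of equal dimension. Its square $Y$ is a union of $r\geq4$ flats of some dimension $d$. Choose a barycentric map $\pi$ to $\mathbb C^d$ that is bijective on each of them. All fibres of $\pi|_Y$ have at most $r$ points, and generic fibres have exactly $r$. Lemma 2.2(2) excludes a binary injective polymorphism.

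Choose a barycentric form $\ell$ that separates the points of one fibre of size $r$. The formula

$$x,y\in Y\ \wedge\ \pi(x)=\pi(y)\ \wedge\ \ell(x)\neq\ell(y)$$

defines the required graph. A finite graph maps to it exactly when it is $r$-colourable. ∎

### 4.2. Definability of Multiplication

Throughout this subsection $\Gamma$ also contains $+$. A *curved set* is a one-dimensional constructible subset of $\mathbb C^2$ whose closure contains no line.

**Lemma 4.3.** *If some pp-definable relation has a component that is not a flat, then a curved set is pp-definable after adjoining generic constants.*

*Proof.* Choose such a relation $X\subseteq\mathbb C^n$ of minimal dimension $d$. It has a $d$-dimensional component $V$ that is not a flat. Otherwise Lemma 4.1 would remove all $d$-dimensional components and keep a non-flat one.

After permuting coordinates, $X\cap V$ contains the graph of a holomorphic map on a ball in $\mathbb C^d$. This map is not affine, since $V$ is irreducible and not a flat. So one of its coordinates $g$, say the first, has $\partial_v^2g\not\equiv0$ for some $v\in\mathbb Z^d$. Put

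$$C_t=\{(s,y):\exists z\ (t+sv,y,z)\in X\}\qquad(t\in\mathbb C^d).$$

The total space of this family has dimension at most $d+1$, so $\dim C_t\le1$ for generic $t$. Non-generic points form a null set. We can therefore choose a generic $t$ in the ball with $\partial^2_vg(t)\ne0$, and adjoin it. Then $C_t$ contains an analytic arc that is not straight, so it has a one-dimensional component that is not a line. Remove the lines with Lemma 4.1. ∎

The next lemma is the classical trace construction.

**Lemma 4.4.** *Let $X$ be pp-definable and let $s$ be a rational function over $k$. Suppose that, for generic $a$, the set $X_a$ is finite and $s(a)$ is the sum of the first coordinates of its points. Then $s$ is expressible.*

*Proof.* Let $m=|X_a|$ and let $\ell$ be a barycentric form that is injective on $X_a$. Ask for $m$ points of the fibre with distinct $\ell$-values, and add their first coordinates. ∎

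We compute such sums with Puiseux series in descending powers of $x$. The degree of a series is its largest exponent, and $\deg0=-\infty$. Write a non-zero series as $g=cx^\alpha(1+u)$ with $\deg u<0$, and let $\lambda(g)$ be the coefficient of $x^{-1}$ in $\log(1+u)$. Then $\lambda(g_1g_2)=\lambda(g_1)+\lambda(g_2)$ and $\lambda(x-c)=-c$. Hence, for a non-zero rational function $g$,

$$\lambda(g)=(\text{sum of the finite poles})-(\text{sum of the finite zeros}),\tag{1}$$

counted with multiplicity. Also,

$$\lambda(g+w)=\lambda(g)+[x^{-1}](w/g)\qquad\text{if }\deg w\le\deg g-1,\tag{2}$$

where $[x^{-1}]$ extracts the coefficient of $x^{-1}$.

**Lemma 4.5.** *If a curved set $C$ is pp-definable, then some rational function that is not a polynomial is expressible.*

*Proof.* After an integer shear, the one-dimensional part of $\overline C$ is the zero set of a squarefree $Q\in k[x,y]$ of total degree $e$ that is monic of degree $e$ in $y$. By the Newton–Puiseux theorem,

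$$Q=\prod_{j=1}^e(y-f_j(x))$$

with distinct series $f_j$ of degree at most $1$. As there are no lines, $f_j''\ne0$.

For $J=(j_1,\dots,j_4)\in\{1,\dots,e\}^4$, let $\beta_J$ be the largest exponent at which the coefficients of $f_{j_1},\dots,f_{j_4}$ are not all equal. For constant $J$, put $\beta_J=-\infty$. Choose integers $q_1,\dots,q_4$ with sum $0$ such that

- no non-empty proper subsum vanishes, and
- $\sum_iq_if_{j_i}$ has degree exactly $\beta_J$ for every non-constant $J$.

This is possible because each of these finitely many conditions excludes a proper subspace of the hyperplane $\sum q_i=0$.

Let $H=\{a\in\mathbb C^4:\sum q_ia_i=0\}$, identified with $\mathbb C^3$ through the first three coordinates. For $a\in H$, consider the pp-definable system in $(x,y_1,\dots,y_4)$ given by

$$(x+a_i,y_i)\in C\quad(1\le i\le4),\qquad\sum_iq_iy_i=0.\tag{3}$$

Put

$$G_J=\sum_iq_if_{j_i}(x+a_i),\qquad\rho=\prod_JG_J,$$

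where the shifted series are expanded by Taylor's formula. The product is symmetric in the roots of each monic polynomial $Q(x+a_i,y)$. So $\rho$ is a polynomial in $x$ and $a$ over $k$.

*Claim 1. For generic $a$, system (3) has finitely many solutions, and their first coordinates list the roots of $\rho(\cdot,a)$ with multiplicity.*

Let $B\subseteq\overline C$ consist of the isolated points, the points outside $C$, and the points above zeros of the discriminant of $Q$ with respect to $y$. This set is finite. A solution of (3) with $\overline C$ in place of $C$ gives points $p_i=(x+a_i,y_i)$ with $\sum q_ip_i=0$. Call a quadruple in $\overline C^{\,4}$ with $\sum q_ip_i=0$ *bad* if some $p_i$ is in $B$ or if all four tangents are parallel.

The bad quadruples form a set of dimension at most $1$. For parallel tangents, this holds because each tangent direction occurs at only finitely many points. Now fix $p_4\in B$, say. The pair $(p_1,p_2)$ determines $p_3$. If there were a two-dimensional set of possibilities, these pairs would be dense in a product of two component curves. But $q_1p_1+q_2p_2$ has rank $2$ wherever the two tangents are not parallel, so $p_3$ could not remain in $\overline C$.

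A quadruple and $x$ determine $a$. Thus bad quadruples occur only for $a$ in a set of dimension at most $2$, and not for generic $a$.

Let $a$ be generic. Every solution of (3) then gives a root of $\rho(\cdot,a)$. Near any root $x_0$, each $Q(x+a_i,y)$ has $e$ distinct holomorphic roots. These split $\rho$ into holomorphic factors. The factors $G$ vanishing at $x_0$ correspond bijectively to the solutions of (3) with $x=x_0$.

For such a factor, the derivative in a direction $b\in H$ is $\sum q_i\sigma_ib_i$, where $\sigma_i$ is the slope at $p_i$. This form is non-zero on $H$, because the slopes are not all equal. So, as $a$ varies, the solutions that are not bad form a smooth threefold, given locally by $G=0$ in $H\times\mathbb C$. By generic smoothness in characteristic zero, a generic $a$ is a regular value of its projection to $H$. This means $\partial G/\partial x\ne0$, and Claim 1 follows.

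By (1) and Lemma 4.4, the rational function $\lambda(\rho)$ of $a$ is expressible.

*Claim 2. The function $\lambda(\rho)$ is not a polynomial.*

Put $\mu_m=\sum_iq_ia_i^m$, so that $\mu_0=\mu_1=0$ on $H$. The zero set of $\mu_2$ in $H$ has dimension at least $2$, so it contains a point $a^0$ whose coordinates are not all equal. We have $\mu_3(a^0)\ne0$. Otherwise, by the Vandermonde determinant, the $q_i$ would sum to zero on each class of equal coordinates. Let $\mathcal O$ be the ring of rational functions on $H$ that are regular at $a^0$ and at $-a^0$.

Fix $J$ and write $\beta=\beta_J$. Let $g$ consist of the terms of $f_{j_1}$ with exponent greater than $\beta$. These terms are common to the four series. Put $\delta=\deg g''$ and $u=\sum_iq_if_{j_i}$. Then $\delta<-1$, the series $u$ does not depend on $a$, and $\deg u=\beta$. Taylor expansion gives

$$G_J=\frac{\mu_2}2g''+u+\frac{\mu_3}6g'''+w,\qquad\deg w\le\max(\delta-2,\beta-1).$$

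All coefficients of $G_J$ are polynomials in $a$. There are two cases.

If $\beta\geq\delta$, then $J$ is not constant, and the leading coefficient of $G_J$ is $c+c'\mu_2$ with constants $c\ne0$ and $c'$. This is a unit of $\mathcal O$, so $\lambda(G_J)\in\mathcal O$.

If $\beta<\delta$, which holds for every constant $J$, then (2) gives

$$\lambda(G_J)=\lambda\Big(\frac{\mu_2}2g''+u\Big)+\frac{\delta\mu_3}{3\mu_2}.$$

The first summand is a rational function of $\mu_2$, so it is unchanged under $a\mapsto-a$.

Let $\Delta$ be the sum of the numbers $\delta$ over all $J$ in the second case. This is a non-empty sum of negative numbers, so $\Delta\neq0$. Summing over all $J$ yields

$$\lambda(\rho)(a)-\lambda(\rho)(-a)\ \in\ \frac{2\Delta}3\cdot\frac{\mu_3}{\mu_2}+\mathcal O.$$

The left side is therefore not regular at $a^0$. This proves Claim 2 and the lemma. ∎

**Lemma 4.6.** *If a rational function that is not a polynomial is expressible, then $M$ is pp-definable.*

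*Proof.* Keep one variable that occurs in the reduced denominator, and adjoin generic constants for the others. This gives an expressible function of one variable with a finite pole. Repeated differences $r(x+t)-r(x)$, with generic constants $t$, remove its polynomial part and leave some poles. So we have an expressible $r\neq0$ of negative degree. After removing vertical lines with Lemma 4.1, we have a pp-definable set $C$ that differs from the graph of $r$ in finitely many points.

For generic $(a_1,a_2)$, consider $g(x)=r(x+a_1)+r(x+a_2)-2r(x)$ and the system

$$(x+a_1,y_1),\ (x+a_2,y_2),\ (x,y_3)\in C,\qquad y_1+y_2=2y_3.$$

The poles of the three summands of $g$ are disjoint. Call a point of $\overline C$ exceptional if it lies outside $C$, lies outside the graph, or has $r'=0$. There are finitely many such points.

In a triple of points $(x_i,y_i)\in\overline C$ with $y_1+y_2=2y_3$, any two points leave finitely many choices for the third. So the triples with an exceptional point form a set of dimension at most $1$, and none of them has $(x_1-x_3,x_2-x_3)$ generic. Consequently the solutions of the system correspond exactly to the zeros of $g$. At these zeros $\partial g/\partial a_1\neq0$, so generic smoothness shows, as in Claim 1, that they are simple. By Lemma 4.4, their sum $s(a_1,a_2)$ is expressible.

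Let $\delta=\deg r'<0$, and let $r$ have $m$ poles, counted with multiplicity. We have

$$g=(a_1+a_2)r'+\tfrac12(a_1^2+a_2^2)r''+w,\qquad \deg w\le\delta-2.$$

Equations (1) and (2) give, for some constant $c$,

$$s(a_1,a_2)=c-m(a_1+a_2)-\frac\delta2\cdot\frac{a_1^2+a_2^2}{a_1+a_2}.$$

Taking $s(2a_1,2a_2)-s(a_1,a_2)$ removes $c$. As $m$ and $\delta$ are integers, $(a_1^2+a_2^2)/(a_1+a_2)$ is expressible. Substituting $a_1=(w+x)/2$ and $a_2=(w-x)/2$ shows that $x^2/w$ is expressible. By polarisation, so is $b(x,y,w)=xy/w$.

It remains to pass from generic arguments to all arguments, which we do with the familiar device of generic shifts. For arbitrary $x,y$ and $(s,t,w)$ generic over $k(x,y)$,

$$xy/w=b(x+s,y+t,w)-b(x+s,t,w)-b(s,y+t,w)+b(s,t,w),$$

and all four argument triples are generic. So some pp-formula $\nu(x,y,s,t,w,v)$ says $v=xy/w$ whenever $(s,t,w)$ is generic over $k(x,y)$. Then $xy=x'y'$ is equivalent to

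$$\forall^*(s,t,w)\ \exists v\ \big(\nu(x,y,s,t,w,v)\wedge\nu(x',y',s,t,w,v)\big).$$

Lemma 2.1 makes this a pp-definition and eliminates the adjoined constants. With $+$, we obtain $M$. ∎

### 4.3. Classification Result

**Theorem 4.7.** *Let $\Gamma$ be a language containing $F$ and $\neq$. Exactly one of the following holds.*

1. *$\Gamma$ is generically linear.*
2. *All components of pp-definable relations are flats, and some pp-definable relation has at least two components.*
3. *$M$ is pp-definable.*

*Case 1 holds if and only if $\Gamma$ has a binary injective polymorphism. In case 3, every constructible relation is pp-definable with parameters. No parameters are needed for relations over $\mathbb Q$ that are invariant under all maps $x\mapsto ax+b$, $a\neq0$.*

*If $\Gamma$ is over $\mathbb Q$, then CSP$(\Gamma)$ is in $\mathrm P^{\mathrm{EquSLP}}$ in case 1, NP-hard in case 2, and polynomial-time many-one equivalent to HN in case 3.*

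*Proof.* The cases are exclusive because $M$ is an irreducible quadric. Suppose some pp-definable relation has a non-flat component. Adjoin a generic constant and translate it to $0$, so that $+$ becomes pp-definable. Lemmas 4.3, 4.5 and 4.6 give a pp-definition of $M$. Since $M$ is translation invariant and defined over $\mathbb Q$, we can translate back and eliminate all constants by Lemma 2.1. So the cases are exhaustive.

In case 1, non-empty pp-definable relations are irreducible. Hence $\neq$ is 1-independent, and Lemma 2.2 gives the polymorphism. In cases 2 and 3, Lemma 4.2 applies; in case 3, use the relation $(x-z)(y-z)=0$. This proves the assertion about polymorphisms. With Proposition 3.1, it also gives the complexity in cases 1 and 2.

In case 3, the constants $0$ and $1$ make addition and multiplication pp-definable. A disequation $p\neq0$ is equivalent to $\exists z\,(pz=1)$. A disjunction of systems of equations is equivalent to a system of products. So every constructible relation is pp-definable from $F$, $M$, $0$, $1$ and its coefficients, and rational coefficients need no further constants. In particular, CSP$(\Gamma)$ reduces to HN when $\Gamma$ is over $\mathbb Q$.

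The maps $x\mapsto ax+b$ preserve $F$ and $M$ and act 2-transitively. For an invariant relation over $\mathbb Q$, we may therefore replace $0$ and $1$ by two distinct existentially quantified variables. The same replacement in a polynomial system, with its coefficients built by repeated doubling, reduces HN to CSP$(\Gamma)$. ∎

A relation is *locally closed* if it has the form $\overline R\setminus Z$ with $Z$ closed. Equivalently, it has a conjunctive normal form in which no clause mixes equations and disequations. Every algebraic variety is locally closed.

**Corollary 4.8.** *Let $\Gamma$ be a language over $\mathbb Q$ that contains $F$ and $\neq$ and has only locally closed relations.*

1. *If the closure of every non-empty relation is a flat, then CSP$(\Gamma)$ is in P.*
2. *If every closure is a finite union of flats and case 1 fails, then CSP$(\Gamma)$ is NP-complete.*
3. *Otherwise CSP$(\Gamma)$ is polynomial-time many-one equivalent to HN.*

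*Proof.* Case 3 follows from Theorem 4.7, and hardness in case 2 from Lemma 4.2. For the upper bounds, guess a component for each constraint $\overline R\setminus Z$. Compute the intersection $L$ of these flats by Gaussian elimination over a fixed number field. It contains a solution exactly if it is non-empty and lies in none of the sets $Z$. This is tested by substituting a parametrisation of $L$ into fixed polynomials. In case 1 there is nothing to guess. ∎

## 5. Languages without Disequality

Now assume only that $\Gamma$ contains $F$. Let $\mathcal U$ be the countable family of sets $U\subseteq\mathbb C\setminus\{0\}$ for which the relation $x-y\in U$ is pp-definable. A cofinite member of $\mathcal U$ will serve as a substitute for $\neq$. In Sections 5.1 and 5.2 we assume that **all members of $\mathcal U$ are finite**.

### 5.1. A Countable Retract

We use maximal pp-types, as in the treatment of cores in [4].

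**Lemma 5.1.** *There is an endomorphism $h$ of $\Gamma$ that has a countable image $W$, fixes $W$ pointwise, and has the following property:*

$(\ast)$ *If a tuple from $W$ fails a pp-formula $\phi$, then it satisfies a pp-formula $\psi$ such that $\phi\wedge\psi$ is unsatisfiable.*

*Proof.* Write the positive atomic diagram of $\Gamma$ in variables $x_c$, $c\in\mathbb C$. Extend it to a maximal finitely satisfiable set of pp-formulas in these variables. By (F4), this set has a solution, which is an endomorphism $e$. Put $W=e(\mathbb C)$. A pp-formula that fails at the solution is inconsistent with a finite part of the maximal set. Quantifying the other variables of that part gives $(\ast)$. It follows that $e$ preserves and reflects pp-formulas on $W$. In particular, it is injective on $W$.

Since $e$ preserves $F$, the map $e_0=e-e(0)$ is $\mathbb Q$-linear, and $W$ is a coset of $W_0=e_0(\mathbb C)$. For distinct $w,w'\in W$, apply $(\ast)$ to $x=y$. The resulting $\psi$ gives a set $\{u-v:\psi(u,v)\}\in\mathcal U$ that contains $w-w'$. Thus the finite sets $W_0\cap U$ cover $W_0\setminus\{0\}$, and $W$ is countable.

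The map $e_0$ sends each $W_0\cap U$ injectively into itself. Hence $e_0(W_0)=W_0$ and $e(W)=W$. The inverse of $e|_W$ preserves pp-formulas, so by (F4) it extends to an endomorphism $g$. Take $h=g\circ e$. ∎

If $|W|=1$, then $h$ is an affine rounding. Assume otherwise, and translate $\Gamma$ so that $0\in W$. Then $h$ is $\mathbb Q$-linear, and both $W$ and $N=\ker h$ are infinite.

Call $X\subseteq\mathbb C^n$ *$W$-definable* if it is pp-definable with parameters from $W$, and put $X^W=X\cap W^n$. For such $X$ we have $X^W=h(X)$. Every coset of $N^n$ is dense, so

$$h(X)=W^n\quad\text{for every dense constructible }X\subseteq\mathbb C^n.\tag{4}$$

### 5.2. Definability in the Retract

**Lemma 5.2.** *If some finite $W$-definable $X\subseteq\mathbb C$ has $|X^W|\geq2$, then CSP$(\Gamma)$ is NP-hard.*

*Proof.* Make $W$ an ordered group, and let $a<b$ be the two least elements of $X^W$. Replace $X$ by $(X\cap(a+b-X))-a$, so that $X^W=\{0,c\}$ with $c\ne0$. Let $\bar w$ list $0$, $c$ and the other parameters used. Take pp-formulas

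$$\chi(x,\bar w):\ x\in X+X,\qquad\epsilon(x,y,\bar w):\ \chi(x,\bar w)\wedge\chi(y,\bar w)\wedge x-y\in X+3X-2c,$$

where $3X=\{3x:x\in X\}$. On $W$, the first defines $\{0,c,2c\}$, and the second defines the triangle on this set.

The pp-formulas $\exists x\,\epsilon(x,x,\bar u)$ and $\chi(u_1+3(u_2-u_1),\bar u)$ both fail at $\bar u=\bar w$. By $(\ast)$, some pp-formula $\psi$ holds at $\bar w$ and is inconsistent with each of them. If a tuple $\bar u$ from $W$ satisfies $\psi$, then $\chi(\mathbb C,\bar u)$ omits a point of $W$. By (4) this set is finite, and by (F2) its size is bounded independently of $\bar u$.

Join $(x,\bar u)$ and $(y,\bar u')$ when

$$\bar u=\bar u'\wedge\psi(\bar u)\wedge\epsilon(x,y,\bar u)\wedge\epsilon(y,x,\bar u).$$

This graph is pp-definable without parameters, and $h$ retracts it onto its restriction to tuples from $W$. That restriction is loopless, contains a triangle, and has connected components of bounded size. It is therefore homomorphically equivalent to a finite loopless non-bipartite graph. The homomorphism problem for every such graph is NP-hard, by the theorem of Hell and Nešetřil [12]. ∎

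**Lemma 5.3.** *If $|X^W|\le1$ for every finite $W$-definable $X\subseteq\mathbb C$, then $h$ is an affine rounding.*

*Proof.* We show that $X^W$ is affine over $\mathbb Q$, possibly empty, for every $W$-definable $X$. This suffices, because $h(\operatorname{aff}R)=\operatorname{aff}(R^W)$.

By a line we mean a set $\{p+sv:s\in W\}$ with $p\in W^n$ and $0\neq v\in\mathbb Z^n$. By the hypothesis and (4), a line that meets $X^W$ twice is contained in it. Consequently, if $X^W$ is a proper affine subset of $W^n$, then for some coordinate axis every parallel line meets it at most once.

Take a counterexample $X\subseteq\mathbb C^{n-1}\times\mathbb C$ with $n$ minimal. Then $n\geq2$. Let $A\subseteq W^{n-1}$ be the projection of $X^W$, and let $B$ consist of the points whose fibre in $X^W$ is all of $W$. Membership in $B$ can be tested at two fixed values of the last coordinate. So both sets have the form $Y^W$ with $Y$ a $W$-definable relation, and both are affine by minimality.

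Suppose $A\neq W^{n-1}$. Then deleting a suitable coordinate is an injective affine map on $A\times W$. The image of $X^W$ is affine by minimality, so $X^W$ is affine, a contradiction. Hence $A=W^{n-1}$. Also $B\neq A$, since $X^W\neq W^n$.

Suppose $B\ne\emptyset$. Restrict to an axis-parallel line that meets $B$ in exactly one point. We obtain a binary relation $Y^W$ with one full fibre, over $b$ say, and with all other fibres singletons. Take $(x_0,y_0)\in Y^W$ with $x_0\ne b$. The lines of slopes $0$ and $1$ through this point meet $Y^W$ again over $b$, so both lie in $Y^W$. This contradicts the singleton fibres.

Thus $X^W$ is the graph of a function $g\colon W^{n-1}\to W$, and $h(y)=g(h(x))$ for all $(x,y)\in X$. By (4), every fibre $X_x$ is finite. The projection of $X$ contains $W^{n-1}$ and so is dense. By (F2) and (F3), the arithmetic mean of $X_x$ is a rational function $r(x)$ on a dense open set $O$. On $O$ we have $h(r(x))=g(h(x))$.

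For $\nu\in N^{n-1}$, the function $r(x+\nu)-r(x)$ takes values in $N$ on a dense open set. A non-constant rational function takes cofinitely many values there, and $N$ is not cofinite. So this difference is a constant in $N$. As $N^{n-1}$ is dense, the partial derivatives of $r$ are constant, and $r$ is affine.

Given $w\in W^{n-1}$, choose $\nu\in N^{n-1}$ with $w+\nu\in O$. Then $g(w)=h(r(w+\nu))=h(r(w))$. So $g$ is affine over $\mathbb Q$, a contradiction. ∎

### 5.3. Classification Result

**Theorem 5.4.** *Let $\Gamma$ be a language over $\mathbb Q$ that contains $+$ or, more generally, $F$.*

1. *If $\Gamma$ has an affine rounding, then CSP$(\Gamma)$ is in P.*
2. *If $\Gamma$ has a binary injective polymorphism, then CSP$(\Gamma)$ is in $\mathrm P^{\mathrm{EquSLP}}\subseteq\mathrm{BPP}$.*
3. *If $\Gamma$ has neither, then CSP$(\Gamma)$ is NP-hard.*

*Proof.* The first item is Proposition 3.2. A binary injective operation preserves $\neq$, so the second follows from Theorem 4.7 applied to $(\Gamma,\neq)$.

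Suppose $\Gamma$ has neither. If all members of $\mathcal U$ are finite, then Lemmas 5.1–5.3 give NP-hardness. Otherwise let $U\in\mathcal U$ be cofinite. By the proof of Theorem 4.7, Lemma 4.2 applies to $(\Gamma,\ne)$. So this language pp-defines an $r$-colourable graph containing an $r$-clique, with $r\geq3$.

Replace each atom $x\neq y$ in the definition by $m(x-y)\in U$, where $m$ is a positive integer. The new edge relation is pp-definable in $\Gamma$ and is contained in the old one. Fix witnesses for the finitely many edges of one clique. For all sufficiently large $m$, they satisfy the new atoms as well. Hence $r$-colourability reduces to CSP$(\Gamma)$. ∎

**Corollary 5.5.** *If EquSLP is in P, then every CSP covered by Theorem 5.4 is in P or NP-hard. Conversely, that dichotomy implies that EquSLP is in P or $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Combine Theorem 5.4 with Proposition 3.3. ∎

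## 6. Invariant Languages without Addition

Call a language *invariant* if all maps $x\mapsto ax+b$ with $a\neq0$ are automorphisms. A tuple is *injective* if its entries are distinct.

### 6.1. Definability of Addition

**Lemma 6.1.** *Let $\Gamma$ be invariant, contain $\neq$, and have a binary injective polymorphism. If some pp-definable relation contains an injective tuple and is not dense, then $F$ is pp-definable.*

*Proof.* Choose such a relation $X$ of minimal arity $n$, and restrict it to injective tuples. Invariance gives $n\geq3$. By minimality, every projection to $n-1$ coordinates is dense. So $\dim X=n-1$, and by Lemma 2.2(2) the generic fibres of these projections are singletons.

The equation of every $(n-1)$-dimensional component involves every variable $x_i$, since otherwise $\forall^*x_i\,X$ would contradict minimality. Hence there is exactly one such component, and its irreducible equation has degree one in each variable. Write the coordinates as $(t,x,y)$ with $t\in\mathbb C^{n-2}$. For $t$ in a dense open set, the equation reads $y=g_t(x)$ with $g_t$ a Möbius transformation. Both $g_t(x)$ and $g_t^{-1}(y)$ are expressible, and $g_t$ is not constant in $t$.

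The elements $g_s^{-1}g_t$ form an irreducible family that contains the identity. They therefore generate a closed connected subgroup $G$ of $\mathrm{PGL}_2(\mathbb C)$, and products of some fixed length exhaust $G$ [13, §7.5]. Let $w_u$ be such a product, with $u$ collecting the parameters. Then $w_u(x)$ and $w_u^{-1}(x)$ are expressible, and $w_u$ is a generic element of $G$ when $u$ is generic.

The group $G$ is non-trivial and is normalised by the affine group. Its Lie algebra is thus one of the three non-zero subspaces of $\mathfrak{sl}_2$ invariant under that group. So $G$ is the translation group, the affine group, or $\mathrm{PGL}_2(\mathbb C)$.

The last case is impossible. For generic $(u,u')$, the two fixed points of $w_u^{-1}w_{u'}$ would be transcendental over $k(u)$ and over $k(u')$. Both would satisfy the pp-formula expressing $w_u(x)=w_{u'}(x)$, while an $x$ generic over $k(u,u')$ would not. This contradicts Lemma 2.2(2).

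In the other two cases, $w_u$ or the commutator of $w_u$ and $w_{u'}$ is a translation by a non-constant amount. Adjoining generic constants for all but one parameter, we obtain a pp-definable $S(t,x,y)$ that expresses $y=x+\tau(t)$, with $\tau$ non-constant. The fibre of $S$ over a generic pair $(x,y)$ is finite and contains the solutions of $\tau(t)=y-x$. By Lemma 2.2(2), with the constants treated as further generic coordinates, it consists of exactly one such solution. Hence

$$\exists t\ \big(S(t,y,x)\wedge S(t,z,v)\big)$$

expresses $v=x-y+z$.

Applying $\forall^*$ to the constants gives a parameter-free pp-formula $\theta(x,y,z,v)$ that expresses the same function. By translation invariance, $\theta$ is correct whenever $(x-y,z-y)$ is generic. Therefore $a+c=b+d$ is equivalent to

$$\forall^*(s,t,s')\ \exists p,q,v\ \big(\theta(a,s,t,p)\wedge\theta(p,s',c,v)\wedge\theta(b,s,t,q)\wedge\theta(q,s',d,v)\big).$$

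Lemma 2.1 finishes the proof. ∎

### 6.2. Classification Result

Hardness comes from the following result of [5, Theorems 2.2 and 5.2, Lemma 5.3]. Suppose an infinite structure has a 2-transitive automorphism group and no constant endomorphism. Then $\neq$ is pp-definable in it, and its CSP is NP-hard unless $\neq$ is 1-independent.

**Theorem 6.2.** *Let $\Gamma$ be an invariant language over $\mathbb Q$. If $\Gamma$ has a constant endomorphism or a binary injective polymorphism, then CSP$(\Gamma)\in\mathrm P^{\mathrm{EquSLP}}$. Otherwise CSP$(\Gamma)$ is NP-hard.*

*Proof.* Hardness follows from the quoted result and Lemma 2.2(1). With a constant endomorphism, an instance is satisfiable unless it uses an empty relation.

Suppose $\Gamma$ has a binary injective polymorphism, and add $\neq$. If $F$ is pp-definable, use Theorem 4.7. Otherwise let $X$ be non-empty and pp-definable. Repeated application of the polymorphism gives a tuple of $X$ that satisfies only those equalities between coordinates that hold throughout $X$. By Lemma 6.1, $X$ is dense in the flat defined by these equalities. This flat is pp-definable, so Proposition 3.1 applies. ∎

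## 7. Concluding Remarks

For locally closed relations, in the presence of $F$ and $\neq$, tractability is a geometric property of the relations. For arbitrary constructible relations it is an arithmetic one. Given an integer polynomial $p$, consider

$$\Gamma_p=\big(\mathbb C;\ +,\ \neq,\ \{1\},\ \{(\bar x,y):p(\bar x)=0\to y\in\{0,1\}\}\big).$$

If $p$ has a rational zero, then $\{0,1\}$ is pp-definable and Lemma 4.2 applies. Otherwise the last relation is dense in every rational flat, and $\Gamma_p$ is generically linear by the argument of Proposition 3.3. A language containing $\neq$ has no affine rounding. So recognising the tractable cases of Theorem 5.4 is at least as hard as Hilbert's tenth problem over $\mathbb Q$. Removing the oracle meets a different barrier, since derandomising identity testing implies circuit lower bounds [15].

We have not determined the exact complexity of every NP-hard case. One open part is case 2 of Theorem 4.7 for relations that are not locally closed. Another is to decide which languages without $\neq$ are equivalent to HN. Non-linearity alone is not enough, since every instance over $(\mathbb C;+,\{(x,x^2)\})$ has the zero solution.

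By elementary equivalence, the complexity classifications hold over every algebraically closed field of characteristic zero. The proof of Lemma 4.5 relies on a sum of negative rational numbers being non-zero, so positive characteristic requires another idea.
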